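# Manifold Alignment from a Single Fixed Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing erases fine geometric detail, and the known rates for undoing it over nonparametric classes of manifolds are logarithmic. Manifold-aligned generative transport (MAGT) nevertheless fits a map from $d$ latent to $D$ ambient dimensions by comparing scores at one smoothing level. We ask how far the fitted law can stray from the data manifold when that level stays fixed. For almost every real-analytic generator on the $d$-torus with $D\ge6d$, a Fisher discrepancy $\varepsilon^2$ forces every law on a fixed ball to have mean squared distance at most $\varepsilon^{1-o(1)}$ from the manifold. For candidates in the same analytic class, it forces a $W_2$ error of at most $\varepsilon^{1/2-o(1)}$. Both exponents are sharp. As a consequence, the manifold and its law can be recovered from $n$ observations with Gaussian noise of any fixed variance at the rate $n^{-1/4+o(1)}$, and this exponent is optimal. Genericity and a dimension gap are both needed. The minimax rate is subpolynomial on every open set of generators, and no universal alignment exponent exists when $d<D\le2d$.

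## 1 Introduction

Score-based methods compare distributions after adding Gaussian noise (Hyvärinen, 2005; Vincent, 2011). Guarantees about the geometry of the unsmoothed law typically let the noise vanish (Shen et al., 2026; Alieva et al., 2026). At a fixed level the problem is one of Gaussian deconvolution. Its minimax rates are logarithmic for densities (Fan, 1991), for Wasserstein loss (Dedecker and Michel, 2013), and for manifolds (Genovese et al., 2012).

MAGT (Tian and Shen, 2026) trains a generator with $d<D$ through the score of its own smoothed law at a single level. Its minimax theorem uses a noise variance that tends to zero polynomially in $n$. Its experiments use substantial noise and still report less off-manifold mass than the baselines. This raises a question: *at a fixed noise level, how much off-manifold mass is compatible with a given score error, and does the gap between $d$ and $D$ matter?*

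We show that, for typical analytic generators, the gap makes the problem Hölder stable. A count suggests why. Put $L=\log(1/\varepsilon)$. An analytic generator has about $L^d$ coefficients larger than $\varepsilon$. A score error $\varepsilon$ determines the moments of degree at most $\sqrt L$ with almost no loss, and there are about $L^{D/2}$ of them. The count alone proves nothing, since the conclusion fails on a dense set of generators. The main task is to show that the moment equations are almost surely well conditioned.

The paper makes four contributions.

1. **Polynomial inversion.** For almost every generator, all latent Fourier modes up to order $N$ are reproduced by ambient polynomials of degree $O(\sqrt N)$ with subexponential coefficients (Proposition 1).
2. **Transfer.** We find the sharp exponents that convert a fixed-level score error into off-manifold mass and $W_2$ error (Theorem 1).
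3. **Estimation.** The optimal rate for recovering a typical analytic manifold, or its law, from noisy data is $n^{-1/4+o(1)}$ (Theorem 2).
4. **Obstructions.** Neither genericity nor a dimension condition linear in $d$ can be removed (Propositions 2 and 3).

Section 2 defines the criteria and reviews related work. Section 3 states the main results, Section 4 gives the counterexamples, and Section 5 discusses limitations. All proofs are in the supplement.

## 2 Score matching at a fixed level

### 2.1 Smoothed laws and moments

Fix $\tau>0$ and let $\phi_\tau$ be the $\mathcal N(0,\tau I_D)$ density. Let $\mathbb B\subset\mathbb R^D$ be the closed ball of radius $B$ about the origin, and let $\mathcal P_B$ be the set of laws on $\mathbb B$. For $P,Q\in\mathcal P_B$, put $s_Q=\nabla\log(\phi_\tau*Q)$, $m_\alpha(Q)=\int x^\alpha\,dQ$, and

$$
\mathcal J(P\Vert Q)=\int\|s_P-s_Q\|^2\,(\phi_\tau*P),\qquad
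d_{\rm mom}(P,Q)=\sup_\alpha\frac{|m_\alpha(P)-m_\alpha(Q)|}{|\alpha|!}.
$$

For integer vectors, $|\cdot|$ is the $\ell^1$ norm. The discrepancy $\mathcal J$ is the MAGT excess risk in additive-noise units. Lemma S1 shows that $d_{\rm mom}\le C\mathcal J^{1/2}$.

### 2.2 Generators and estimators

The latent space is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with its uniform law $\lambda$. A generator $h:\mathbb T^d\to\mathbb R^D$ has law $P_h=h_\#\lambda$ and image $\mathcal M_h$. Fix $\rho>0$ and set

$$
e_k(u)=e^{-\rho|k|}e^{ik\cdot u},\qquad
\Big\|\sum_{k\in\mathbb Z^d}f_ke_k\Big\|_\rho=\sum_k|f_k|.
$$

The functions of finite norm form a Banach algebra $\mathcal A$. They extend holomorphically to the tube $\|\operatorname{Im}u\|_\infty<\rho$.

Let $\mathcal H$ be the space of real maps with components in $\mathcal A$, normed by $\|h\|_\rho=\sum_j\|h_j\|_\rho$. Let $\mathcal H_B$ be its closed ball of radius $B$. Every real-analytic generator lies in $\mathcal H$ for some $\rho$.

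**Score estimator.** Given clean observations $X_1,\dots,X_n$, let $\widehat h^{\rm sc}$ minimize the exact MAGT loss

$$
\mathcal L_n(g)=\frac1n\sum_{i=1}^n\mathbb E_Z\big\|s_{P_g}(X_i+\sqrt\tau Z)+Z/\sqrt\tau\big\|^2,\qquad Z\sim\mathcal N(0,I_D),
$$

over $\mathcal H_B$, to within $1/n$.

**Moment estimator.** Suppose that only $Y_i=X_i+\sqrt\tau Z_i$ is observed. Define the Hermite polynomials $H_\alpha(y)=\mathbb E(y+i\sqrt\tau Z)^\alpha$ and the unbiased moment estimates $\widehat m_\alpha=n^{-1}\sum_iH_\alpha(Y_i)$. Let $\widehat h^{\rm mo}$ minimize $\sup_\alpha|\widehat m_\alpha-m_\alpha(P_g)|/|\alpha|!$ over $\mathcal H_B$, to within $1/n$. Both approximate minimizers are chosen measurably.

**Support estimator.** Put

$$
j_n=\lceil\log^{2/3}n\rceil,\qquad \kappa_n=\exp(\log^{3/4}n),\qquad \omega_n=\kappa_nn^{-1/2}.
$$

With $v(x)=(x^\alpha)_{|\alpha|\le j_n}$ and $\widehat\Sigma=(\widehat m_{\alpha+\alpha'})_{|\alpha|,|\alpha'|\le j_n}$, define

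$$
\widehat{\mathcal M}=\{x\in\mathbb B:\ v(x)^\top(\widehat\Sigma+\omega_nI)^{-1}v(x)\le\kappa_n\}.
$$

Return $\mathbb B$ if the matrix is not positive definite or the set is empty. This estimator uses neither $d$ nor $\rho$.

### 2.3 Comparisons with algebraic and smoothed models

The closest statistical work is that of González-Sanz et al. (2025). They recover algebraic sets of known degree from a debiased moment matrix at nearly parametric rates. Our $\widehat{\mathcal M}$ combines that matrix with a regularized Christoffel function, following Pauwels et al. (2021) and Marx et al. (2021). The new part is the analysis for an infinite-dimensional family of supports that are not assumed to satisfy any polynomial equation.

Random perturbation and large ambient dimension are known to help moment methods in finite-dimensional models. Examples include finite mixtures (Anderson et al., 2014; Bhaskara et al., 2014) and polynomial generators (Chen et al., 2023). Here $D$ is fixed, while the number of relevant parameters diverges.

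Finding polynomials that are very small on a lower-dimensional set by counting dimensions is a classical device; see Bombieri and Pila (1989) and Coman et al. (2005). Such a count does not bound the polynomials from below away from the set. We obtain that control by counting in the perturbation parameters instead.

## 3 Theory

### 3.1 Model and typical generators

The quantities $d,D,\rho,\tau$ are fixed throughout.

**Assumption 1 (Perturbed analytic generator).** Fix any $h_0\in\mathcal H$, $\delta>0$, and $\beta>d$. Let $\Pi$ be the law of

$$
h=h_0+\delta\sum_k(1+|k|)^{-\beta}\,(G_k\operatorname{Re}e_k+G_k'\operatorname{Im}e_k).
$$

Here $k$ runs over $0$ and one member of each pair $\pm k$. The vectors $G_k,G_k'$ are independent $\mathcal N(0,I_D)$.

**Assumption 2 (Dimension gap).** $D\ge6d$.

The Gaussian measure $\Pi$ has full support in $\mathcal H$. Since $h_0$ is arbitrary, the almost-sure statements below hold on a prevalent set in the sense of Hunt et al. (1992).

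### 3.2 Fixed-level transfer

Put $\gamma=1-1/(4d+3)$. Let $\|p\|_1$ be the sum of the absolute coefficients of a polynomial $p$. Let $S_N$ be Fourier truncation to $|k|\le N$.

**Proposition 1 (Polynomial inversion).** Under Assumptions 1–2, the following holds for $\Pi$-almost every $h$. For all large $N$ and all $|k|\le N$, there is a complex polynomial $p_k=p_{k,N}$ on $\mathbb R^D$ with

$$
S_N(p_k\circ h)=e_k,\qquad \deg p_k\le(d+1)\lceil\sqrt N\rceil,\qquad \|p_k\|_1\le e^{N^\gamma}.\tag{1}
$$

Every $h$ with this property is an embedding.

**Theorem 1 (Sharp fixed-level transfer).** Under Assumptions 1–2, the following hold for $\Pi$-almost every $h$ and every $B>\|h\|_\rho$.

(a) There are $C,\varepsilon_0>0$ such that, for every law $P$ on $\mathcal M_h$, every $Q\in\mathcal P_B$, and $0<\varepsilon\le\varepsilon_0$,

$$
\mathcal J(P\Vert Q)\le\varepsilon^2\quad\Longrightarrow\quad
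\int\operatorname{dist}(x,\mathcal M_h)^2\,dQ\le\varepsilon\exp\{C\log^\gamma(1/\varepsilon)\}.
$$

(b) For each $\theta<1/2$ there is $\varepsilon_0>0$ such that, for every $g\in\mathcal H_B$ and $0<\varepsilon\le\varepsilon_0$,

$$
\mathcal J(P_h\Vert P_g)\le\varepsilon^2\quad\Longrightarrow\quad W_2(P_h,P_g)\le\varepsilon^\theta.
$$

(c) There are $c>0$, positive $\varepsilon_k\to0$, and $g_k\in\mathcal H_B$ with $\mathcal J(P_h\Vert P_{g_k})\le\varepsilon_k^2$ and

$$
W_2^2(P_h,P_{g_k})\ge\int\operatorname{dist}(x,\mathcal M_h)^2\,dP_{g_k}\ge c\,\varepsilon_k.
$$

Parts (a) and (b) also hold under the hypothesis $d_{\rm mom}\le\varepsilon$.

Part (a) assumes only that the candidate is bounded, so it covers any architecture and any latent dimension. By Markov's inequality, the fraction of generated points beyond a fixed distance from $\mathcal M_h$ is at most $\varepsilon^{1-o(1)}$. This fraction is the off-manifold rate reported by Tian and Shen. Part (b) does not require $g$ to be injective or close to $h$.

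**Remark on other topologies.** Suppose $\mathcal U=\{\Phi=0\}\subset\mathbb T^d$, where $\Phi$ is a vector of real trigonometric polynomials and $\operatorname{dist}(\cdot,\mathcal U)\le C\|\Phi\|$. The sphere $\{\sum_a\cos u_a=d-\frac12\}$ is an example. If $P$ is supported on $h(\mathcal U)$, then (a) holds with $h(\mathcal U)$ in place of $\mathcal M_h$.

### 3.3 Estimation at a fixed level

Write $d_{\rm H}$ for Hausdorff distance. Write $\mathbb P_h$ for the law of $Y_1,\dots,Y_n$ when $X_i\sim P_h$.

**Theorem 2 (Fourth-root rate).** Suppose Assumptions 1–2 hold. Parts (a) and (b) hold for $\Pi$-almost every $h$, every $B>\|h\|_\rho$, and every $\theta<1/4$.

(a) If $X_i\sim P_h$, then both $\widehat h^{\rm sc}$ and $\widehat h^{\rm mo}$ satisfy $W_2(P_h,P_{\widehat h})=O_{\mathbb P}(n^{-\theta})$.

(b) If $X_i\sim h_\#\mu$ for any law $\mu\ge q_0\lambda$ with $q_0>0$, then $d_{\rm H}(\widehat{\mathcal M},\mathcal M_h)=O_{\mathbb P}(n^{-\theta})$.

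(c) For every $\theta>1/4$ and all estimators $\widetilde P_n,\widetilde{\mathcal M}_n$ based on $Y_1,\dots,Y_n$,

$$
\int\mathbb P_h\{W_2(\widetilde P_n,P_h)\le n^{-\theta}\}\,d\Pi\to0,\qquad
\int\mathbb P_h\{d_{\rm H}(\widetilde{\mathcal M}_n,\mathcal M_h)\le n^{-\theta}\}\,d\Pi\to0.
$$

Thus no estimator based on noisy data improves the exponent on a set of positive $\Pi$-measure. The lower bound does not apply to clean data. For clean data, part (a) shows that MAGT converges polynomially with a constant noise level and no pilot.

**Remark on the exponent.** The class permits a ripple of frequency $k$ and amplitude about $e^{-\rho k}$. Its effect on the smoothed law is at most of order $e^{-2\rho k}$. Equating this with $n^{-1/2}$ gives amplitude $n^{-1/4}$, whatever the values of $d,D,\rho,\tau$.

**Rate comparison.** Table 1 lists rates under fixed noise. To our knowledge, Theorem 2 gives the first polynomial rate under such noise for typical members of a nonparametric class of manifolds.

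*Table 1. Support estimation from noisy data. The classes and quantifiers differ across rows.*

| Work | Class | Hausdorff rate |
|---|---|---|
| Genovese et al. (2012) | Positive reach, worst case, truncated loss | Between $(\log n)^{-1}$ and $(\log n)^{-1/2+o(1)}$ |
| Capitao-Miniconi et al. (2023) | Compact supports, unknown noise, worst case | $(\log n)^{-1+o(1)}$ |
| González-Sanz et al. (2025) | Algebraic sets of known degree | Nearly $n^{-1/2}$, locally |
| Theorem 2 | Almost every analytic torus, $D\ge6d$ | $n^{-1/4+o(1)}$, sharp |

**Proof strategy.** The polynomials $p_k$ nearly obey the multiplication rules of the modes $e_k$ on $\mathcal M_h$. Adding up the squared defects gives a nonnegative polynomial of low degree. It is tiny on $\mathcal M_h$ and controls the squared distance to $\mathcal M_h$ on all of $\mathbb B$, which gives alignment. The same polynomials define an approximate encoder $\psi$. A Schwarz-lemma argument shows that $\psi\circ g$ approaches a symmetry of the torus, and this yields the $W_2$ bound.

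## 4 Counterexamples

### 4.1 Small ambient dimension

When $D\le2d$, the complex extension of $h$ can pass through a real point outside $\mathcal M_h$, and this persists under perturbation. Mass placed at that point is hard to detect.

**Proposition 2 (Hidden atoms).** Let $d<D\le2d$ and $\theta>0$. There is a nonempty open set of embeddings in $\mathcal H$ with the following property. For each $h$ in the set, there are $x\notin\mathcal M_h$ and laws $Q_N$ on $\mathcal M_h\cup\{x\}$ such that

$$
0<\mathcal J(P_h\Vert Q_N)\to0,\qquad Q_N(\{x\})\ge\mathcal J(P_h\Vert Q_N)^\theta.
$$

This set has positive $\Pi$-measure. Hence Theorem 1(a) fails in these dimensions, even with any smaller fixed exponent.

### 4.2 Exceptional generators

**Proposition 3 (No uniform rate).** Let $D\ge6d$.

(a) The conclusion of Theorem 1(b) fails, for every $\theta>0$, at every trigonometric polynomial embedding. These maps are dense in $\mathcal H$.

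(b) On every nonempty open subset of $\mathcal H$, the minimax $W_2$ and Hausdorff risks based on $Y_1,\dots,Y_n$ are at least $n^{-C/\log\log n}$ for large $n$.

## 5 Discussion

For a typical analytic generator in enough ambient dimensions, one fixed smoothing level determines the support and the law with Hölder stability. Subpolynomial worst-case rates persist in every neighborhood, but they do not describe the typical generator.

The results have several limitations. The constants depend on $h$, as Proposition 3 shows they must. The exponent $\gamma$ is close to one, so the bounds are asymptotic. The $W_2$ bound uses a uniform torus base and candidates with the same analyticity width as the truth. We also analyze exact scores, without finite anchors.

We have not determined what happens for $2d<D<6d$. Proposition 2 suggests asking whether $D\ge2d+1$ suffices.

# Supplementary Materials

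## A Proofs for Sections 3 and 4

**Notation.** Let $\iota_1,\dots,\iota_d$ be the standard basis of $\mathbb Z^d$. Let $\operatorname{Hel}(P,Q)$ be the $L^2$ distance between $\sqrt{\phi_\tau*P}$ and $\sqrt{\phi_\tau*Q}$. Constants may depend on the fixed parameters and on $B$. Outside Section A.3, they may also depend on $h$.

**Proof roadmap.** Sections A.1 and A.2 prove the upper bounds in the two theorems. They use Proposition 1, proved in Section A.3, and Lemma S1, proved in Section A.4. Section A.5 proves all the lower bounds.

### A.1 Proof of Theorem 1(a)–(b)

Fix $h$ as in Proposition 1. By Lemma S1(a), it suffices to assume $d_{\rm mom}(P,Q)\le\varepsilon$. Put $L=\log(1/\varepsilon)$ and $N=\lceil L/\rho\rceil$, and take $p_k$ from (1). Since $h$ is real, we may arrange that $p_0=1$ and $p_{-k}=\overline{p_k}$.

Write $a\lessapprox b$ for $a\le e^{CL^\gamma}b$. Call a polynomial *tame* if its degree is $O(\sqrt L)$ and $\|p\|_1\lessapprox1$. Products of boundedly many tame polynomials are tame, as are sums of $L^{O(1)}$ of them. Since $\gamma>1/2$, a tame $p$ satisfies

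$$
\sup_{\mathbb B}|p|\lessapprox1,\qquad
\sup_{g\in\mathcal H_B}\|p\circ g\|_\rho\lessapprox1,\qquad
\Big|\int p\,d(P-Q)\Big|\le(\deg p)!\,\|p\|_1\,\varepsilon\lessapprox\varepsilon.\tag{S1}
$$

The function $p_k\circ h-e_k$ has only frequencies above $N$. Hence

$$
\|p_k\circ h-e_k\|_\infty\le e^{-\rho N}\|p_k\circ h-e_k\|_\rho\lessapprox\varepsilon.\tag{S2}
$$

**Residual polynomials.** For $k\ne0$, choose $\iota(k)\in\{\pm\iota_a\}$ with $|k-\iota(k)|=|k|-1$. Then $e_k=e_{\iota(k)}e_{k-\iota(k)}$. Write $h_j=\sum_kh_{j,k}e_k$. For $\iota\in\{\pm\iota_a\}$, $0<|k|\le N$, and $j\le D$, define

$$
E_\iota=e^{2\rho}p_\iota p_{-\iota}-1,\qquad
R_k=p_k-p_{\iota(k)}p_{k-\iota(k)},\qquad
F_j=x_j-\sum_{|k|\le N}h_{j,k}p_k.
$$

Let $V$ be the sum of their squared moduli on $\mathbb R^D$. This is a tame polynomial, and (S2) gives $V\lessapprox\varepsilon^2$ on $\mathcal M_h$. By (S1),

$$
\int V\,dQ\lessapprox\varepsilon.\tag{S3}
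$$

**An approximate encoder.** Define $\psi:\mathbb B\to\mathbb T^d$ by $\psi_a=\arg p_{\iota_a}$, with $\arg0=0$. Then $p_\iota=\sqrt{1+E_\iota}\,e_\iota(\psi)$. Put $\Delta_k=p_k-e_k(\psi)$. With $\iota=\iota(k)$,

$$
\Delta_k=R_k+\big(\sqrt{1+E_\iota}-1\big)e_\iota(\psi)\,p_{k-\iota}+e_\iota(\psi)\Delta_{k-\iota}.
$$

Iterate along the chain $k_{|k|}=k$, $k_{j-1}=k_j-\iota(k_j)$, which ends at $k_0=0$. This gives

$$
\Delta_k=\sum_{j=1}^{|k|}\Big\{e_{k-k_j}(\psi)R_{k_j}+e_{k-k_{j-1}}(\psi)\Big(\sqrt{1+E_{\iota(k_j)}}-1\Big)p_{k_{j-1}}\Big\}.\tag{S4}
$$

Since $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$, we have $|\Delta_k|\lessapprox V^{1/2}$ on $\mathbb B$. Moreover,

$$
x_j-h_j(\psi)=F_j+\sum_{|k|\le N}h_{j,k}\Delta_k-\sum_{|k|>N}h_{j,k}e_k(\psi).
$$

Therefore

$$
\|x-h(\psi(x))\|^2\lessapprox V(x)+\varepsilon^2,\qquad x\in\mathbb B.\tag{S5}
$$

Together, (S3) and (S5) prove part (a).

For the remark on other topologies, write $\Phi=\sum_k\Phi_ke_k$ and put $\widetilde\Phi=\sum_k\Phi_kp_k$. By (S1) and (S2), $\int\|\widetilde\Phi\|^2dQ\lessapprox\varepsilon$. Also $\|\widetilde\Phi-\Phi(\psi)\|\lessapprox V^{1/2}$. Hence $\int\operatorname{dist}(\psi,\mathcal U)^2dQ\lessapprox\varepsilon$. The remark follows from (S5), because $h$ is Lipschitz.

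**Low frequencies of the encoded law.** Now let $P=P_h$. In (S4), replace each $e_l(\psi)$ by $p_l$, and each $\sqrt{1+E_\iota}-1$ by $E_\iota/2$. The result is a tame polynomial $\widetilde\Delta_k$ with $|\widetilde\Delta_k|\lessapprox\varepsilon$ on $\mathcal M_h$.

We have $|\sqrt{1+t}-1-t/2|\le t^2/2$ and $|\Delta_l|\lessapprox V^{1/2}$. It follows that $|\Delta_k-\widetilde\Delta_k|\lessapprox V$ on $\mathbb B$. By (S1) and (S3), $|\int\Delta_k\,dQ|\lessapprox\varepsilon$. Equation (1) gives $\int p_k\,dP_h=0$ for $k\ne0$. Using (S1) once more,

$$
\Big|\int e^{ik\cdot\psi}\,dQ\Big|\lessapprox\varepsilon\,e^{\rho|k|},\qquad0<|k|\le N.\tag{S6}
$$

**Holomorphic extension.** For part (b), take any sequence of pairs $(g,\varepsilon)$ with $g\in\mathcal H_B$ and $d_{\rm mom}(P_h,P_g)\le\varepsilon\to0$. It suffices to prove the bound eventually along a subsequence. Put $Q=P_g$ and $\varphi=\psi\circ g$. For $r<\rho$, let $\Omega_r=\{\zeta\in\mathbb C^d:\|\operatorname{Im}\zeta\|_\infty\le r\}$.

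If $F$ is one of the residuals, then $\|F\circ g\|_{L^2(\lambda)}\lessapprox\varepsilon^{1/2}$ and $\|F\circ g\|_\rho\lessapprox1$. Splitting its Fourier series at order $L/(2\rho)$ gives

$$
\sup_{\Omega_r}|F\circ g|\lessapprox\varepsilon^{(1-r/\rho)/2}.
$$

This bound is $o(1/N)$.

Fix $\zeta\in\Omega_r$ and $\iota\in\{\pm\iota_a\}$, and put $a_j=p_{j\iota}(g(\zeta))$. Then $a_0=1$ and $a_j=a_1a_{j-1}+o(1/N)$ for $j\le N$. If $|a_1|\ge1$, it follows that

$$
(1-o(1))|a_1|^N\le|a_N|\le e^{CL^\gamma}.
$$

Thus $|p_\iota\circ g|\le1+o(1)$ uniformly on $\Omega_r$.

On the real torus,

$$
e^{\pm i\varphi_a}=\frac{e^\rho\,p_{\pm\iota_a}\circ g}{\sqrt{1+E_{\iota_a}\circ g}}.
$$

The two right-hand sides extend holomorphically to $\Omega_r$, where they are reciprocal. So $\varphi$ has a holomorphic lift on $\Omega_r$ that is real on $\mathbb R^d$ and satisfies $|\operatorname{Im}\varphi_a|\le\rho+o(1)$. Normalize it by $\varphi(0)\in[0,2\pi]^d$. By Montel's theorem and a diagonal argument, a subsequence converges locally uniformly on $\|\operatorname{Im}\zeta\|_\infty<\rho$ to a map $\varphi^\infty$.

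**Rigidity of the limit.** By (S6), the self-map of $\mathbb T^d$ induced by $\varphi^\infty$ preserves $\lambda$. It is therefore onto, and the area formula gives $\int|\det D\varphi^\infty|\,d\lambda\ge1$.

The maximum principle gives $|\operatorname{Im}\varphi_a^\infty|<\rho$. For real $u,w$ with $\|w\|_\infty\le1$, the function

$$
t\mapsto\varphi^\infty_a(u+tw)-\varphi^\infty_a(u)
$$

maps the strip $|\operatorname{Im}t|<\rho$ into itself and fixes $0$. By the Schwarz lemma, its derivative at $0$ has modulus at most one. Hence each row of $D\varphi^\infty(u)$ has $\ell^1$ norm at most one.

Hadamard's inequality now gives $|\det D\varphi^\infty|\le1$, so equality holds everywhere. Each row then has $\ell^1$ and $\ell^2$ norm one. Thus $D\varphi^\infty$ is a signed permutation matrix, which is constant by continuity. Composing $g$ with the inverse of this symmetry preserves $P_g$, $\|g\|_\rho$, and the tubes. We may therefore assume that $\varphi^\infty$ is the identity.

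**Conclusion.** Let $\mu=\varphi_\#\lambda$ and $\widehat\mu(k)=\int e^{ik\cdot\varphi}\,d\lambda$. Shift the contour to $\operatorname{Im}u_a=r\operatorname{sign}(k_a)$. This gives $|\widehat\mu(k)|\le e^{-(r-o(1))|k|}$, uniformly in $k$. Use this bound for $|k|>L/(2\rho)$ and (S6) for the other modes:

$$
\sum_{k\ne0}|\widehat\mu(k)|\le\varepsilon^{r/(2\rho)-o(1)}.
$$

Peyre (2018) proves $W_2(\lambda,\mu)\le2\|\mu-\lambda\|_{\dot H^{-1}(\lambda)}$, and this norm is at most the displayed sum. By (S3) and (S5),

$$
W_2(P_g,P_h)\le\|g-h\circ\varphi\|_{L^2(\lambda)}+\operatorname{Lip}(h)\,W_2(\mu,\lambda)\le\varepsilon^{r/(2\rho)-o(1)}.
$$

Choosing $r>2\rho\theta$ proves part (b). ∎

### A.2 Proof of Theorem 2(a)–(b)

**Generator estimators.** Let $P_n$ be the empirical law of the $X_i$. The denoising identity (Vincent, 2011) says that $\mathcal L_n(g)-\mathcal J(P_n\Vert P_g)$ does not depend on $g$. Lemma S1(c) then gives

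$$
\mathcal J(P_n\Vert P_{\widehat h^{\rm sc}})\le\mathcal J(P_n\Vert P_h)+1/n=O_{\mathbb P}(1/n).
$$

By Lemma S1(a) and the triangle inequality, $d_{\rm mom}(P_h,P_{\widehat h^{\rm sc}})=O_{\mathbb P}(n^{-1/2})$. The same bound for $\widehat h^{\rm mo}$ follows from its definition and Lemma S1(c). Theorem 1(b) now proves part (a).

**Support estimator.** Put $P=h_\#\mu$, $\Sigma=\int vv^\top dP$, and $\widetilde\Sigma=\widehat\Sigma+\omega_nI$. By Lemma S1(c),

$$
\|\widehat\Sigma-\Sigma\|_{\rm op}\le(j_n+1)^D(2j_n)!\;O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\omega_n).
$$

So $\Sigma+\frac12\omega_nI\preceq\widetilde\Sigma\preceq\Sigma+2\omega_nI$ with probability tending to one. On this event, a point $x\in\mathbb B$ satisfies the inequality defining $\widehat{\mathcal M}$ exactly when

$$
|p(x)|^2\le\kappa_n\,\mathbf p^*\widetilde\Sigma\,\mathbf p\tag{S7}
$$

for every complex polynomial $p$ of degree at most $j_n$, where $\mathbf p$ is its coefficient vector.

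Use the notation of Section A.1 with $\varepsilon=n^{-1/2}$. For $x\in\mathcal M_h$, splitting $p\circ h$ at frequency $N$ gives

$$
|p(x)|^2\le2(2N+1)^dq_0^{-1}\,\mathbf p^*\Sigma\,\mathbf p+n^{-1}C^{j_n}\|\mathbf p\|^2.
$$

This implies (S7) for large $n$, so $\mathcal M_h\subset\widehat{\mathcal M}$.

Conversely, let $x\in\widehat{\mathcal M}$. The residual polynomials have degree $O(\sqrt{\log n})$, which is at most $j_n$ for large $n$. Apply (S7) to each of them and sum. Since $\gamma>3/4$, this gives $V(x)\lessapprox n^{-1/2}$. By (S5), $\operatorname{dist}(x,\mathcal M_h)\lessapprox n^{-1/4}$. ∎

### A.3 Proof of Proposition 1

Fix a large $N$. Put $T=\lceil\sqrt N\rceil$, $n_0=(d+1)T$, and $b=2d+1$.

Let $w_1,\dots,w_{4d}$ be the functions $e_{\pm\iota_a}$ and $e_{\pm T\iota_a}$. Dividing each $|k_a|$ by $T$ with remainder shows that

$$
e_k=w^{\alpha(k)}\quad\text{with }|\alpha(k)|\le n_0,\qquad|k|\le N.
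$$

Let $\chi_1,\dots,\chi_{4d}$ be the real and imaginary parts of $e_{\iota_a}$ and $e_{T\iota_a}$. Put $\chi_i=0$ for all other indices. Each $w_i$ is a fixed linear combination of the $\chi$'s.

**A banded family.** For $f\in\mathcal H$ and $\xi\in\mathbb R^b$, define

$$
(h_\xi)_j=f_j+\sum_{l=1}^b\xi_l\,\chi_{j-l+1}.\tag{S8}
$$

Only the first $4d+b-1=6d$ coordinates move. This is where Assumption 2 is used.

The displacement of these coordinates is $\mathbf C(\xi)\chi$. Here $\mathbf C(\xi)$ is the $6d\times4d$ matrix of multiplication by $\sum_l\xi_lt^{l-1}$ on polynomials in $t$ of degree below $4d$. It is injective for every nonzero $\xi\in\mathbb C^b$, so its maximal minors vanish simultaneously only at $0$.

By the Nullstellensatz, there is $s=s(d)$ such that every $\xi_l^s$ lies in the ideal of these minors. Cramer's rule then gives polynomial matrices $\mathbf M_l(\xi)$ with

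$$
\mathbf M_l(\xi)\mathbf C(\xi)=\xi_l^sI.
$$

Taking homogeneous parts, we may assume that $\mathbf M_l$ is homogeneous of degree $s-1$. Consequently there are polynomials $\Lambda_{li}(\xi,x)$, linear in $x$ and homogeneous of degree $s-1$ in $\xi$, such that

$$
\Lambda_{li}(\xi,h_\xi)=\xi_l^s\,w_i+\Lambda_{li}(\xi,f).\tag{S9}
$$

They depend only on $d$. Let $C_0\ge1$ bound their coefficient norms.

**An operator close to the identity.** Put $\Gamma=3C_0(1+\|f\|_\rho)n_0$. Give $\mathcal A[\xi]$ the submultiplicative norm

$$
\Big\|\sum_\nu\xi^\nu f_\nu\Big\|_\Gamma=\sum_\nu\Gamma^{|\nu|}\|f_\nu\|_\rho.
$$

The first term on the right of (S9) has norm $\Gamma^s$. The second has norm at most $\Gamma^s/(3n_0)$.

Set

$$
M=\big\lceil bsn_0(2N+1)^{d/b}\big\rceil=O\big(N^{1-1/(4d+2)}\big).
$$

Let $\mathcal V$ be the span of the elements $\xi^\nu e_k$ with $|\nu|\le M$ and $|k|\le N$. Call such an element *reducible* if $\nu_l\ge sn_0$ for some $l$. In that case choose one such $l$ and define, with $\alpha=\alpha(k)$,

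$$
q_{\nu k}(\xi,x)=\xi^\nu\,\xi_l^{-s|\alpha|}\prod_i\Lambda_{li}(\xi,x)^{\alpha_i}.
$$

This is a polynomial of degree at most $n_0$ in $x$, with coefficient norm at most $C_0^{n_0}$. By (S9), $q_{\nu k}(\xi,h_\xi)$ has degree at most $|\nu|$ in $\xi$, and

$$
\|q_{\nu k}(\xi,h_\xi)-\xi^\nu e_k\|_\Gamma\le\Gamma^{|\nu|}\Big\{\Big(1+\frac1{3n_0}\Big)^{n_0}-1\Big\}\le\frac12\Gamma^{|\nu|}.
$$

Define a linear map $\mathsf A:\mathcal V\to\mathcal V$ as follows. It sends each reducible $\xi^\nu e_k$ to $S_N\,q_{\nu k}(\xi,h_\xi)$ and fixes the other basis elements. The norm on $\mathcal V$ is a weighted $\ell^1$ norm, and $S_N$ is a contraction. Hence $\|\mathsf A-I\|\le1/2$ and $\|\mathsf A^{-1}\|\le2$.

**Dimension count.** At most $(sn_0)^b(2N+1)^d$ basis elements are not reducible. The polynomials in $\xi$ of degree at most $M$ form a space of dimension

$$
\binom{M+b}{b}>(M/b)^b\ge(sn_0)^b(2N+1)^d.
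$$

So for each $|k|\le N$ there is such a polynomial $r_k$, with $\|r_k\|_1=1$, for which $\mathsf A^{-1}(r_ke_k)$ involves only reducible elements. Its coefficients $c_{\nu k'}$ satisfy $\sum|c_{\nu k'}|\le2\Gamma^M$. Applying $\mathsf A$ gives the identity

$$
r_k(\xi)\,e_k=S_N\sum_{\nu,k'}c_{\nu k'}\,q_{\nu k'}(\xi,h_\xi).
$$

Suppose $\xi\in[-1,1]^b$ and $|r_k(\xi)|\ge\eta^M$. Dividing by $r_k(\xi)$ produces a polynomial $p_k$ with

$$
S_N(p_k\circ h_\xi)=e_k,\qquad\deg p_k\le n_0,\qquad\|p_k\|_1\le2C_0^{n_0}(\Gamma/\eta)^M.\tag{S10}
$$

**Small denominators.** We use the inequality of Brudnyi and Ganzburg (1973). Let $r$ be a real polynomial of degree at most $M$, let $K\subset\mathbb R^b$ be a convex body, and let $E\subset K$ have positive volume. Then

$$
\sup_K|r|\le\big(4b\operatorname{vol}K/\operatorname{vol}E\big)^M\sup_E|r|.
$$

For $K=[-1,1]^b$, expansion in Chebyshev polynomials also gives $\|r\|_1\le C^M\sup_K|r|$. Apply both facts to the real and imaginary parts of $r_k$. We obtain

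$$
\operatorname{vol}\{\xi\in[-1,1]^b:|r_k(\xi)|<\eta^M\}\le C\eta,\tag{S11}
$$

where $C$ depends only on $d$.

**Almost-sure conclusion.** Let $h\sim\Pi$. Let $a_{ij}\sim\mathcal N(0,\sigma_i^2)$ be the coefficient of $\chi_i$ in coordinate $j$ of $h-h_0$. Put

$$
\varsigma^{-2}=\sum_{i=1}^{4d}\sigma_i^{-2},\qquad
\xi_l=\varsigma^2\sum_{i=1}^{4d}\sigma_i^{-2}a_{i,i+l-1}.
$$

Different values of $l$ use disjoint sets of coefficients. Hence $\xi\sim\mathcal N(0,\varsigma^2I_b)$, with $\varsigma\asymp N^{-\beta/2}$. Define $f$ by requiring $h=h_\xi$ in (S8). Since $\operatorname{Cov}(a_{i,i+l-1}-\xi_l,\xi_l)=0$, the map $f$ is independent of $\xi$.

Take $\eta=N^{-d-2-b\beta/2}$ and fix an integer $B$. If $\|h\|_\rho\le B$ and $\xi\in[-1,1]^b$, then $\|f\|_\rho\le B+4db$. The norm bound in (S10) is then $\exp\{O(M\log N)\}$, which is at most $e^{N^\gamma}$ for large $N$.

For fixed $N$, the set of $h$ that admit polynomials satisfying (1) is closed, and hence measurable. Condition on $f$, which fixes the $r_k$, and apply (S11):

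$$
\Pi\{\|h\|_\rho\le B,\ \text{(1) fails at }N\}\le\mathbb P(\|\xi\|_\infty>1)+C(2N+1)^d\varsigma^{-b}\eta=O(N^{-2}).
$$

The Borel–Cantelli lemma and a union over $B$ prove (1).

Finally, (1) implies that $p_{\iota_a,N}\circ h\to e_{\iota_a}$ in $C^1$ as $N\to\infty$. The functions $e_{\iota_a}$ separate points and tangent vectors, so $h$ does too. Thus $h$ is an embedding. ∎

### A.4 Gaussian moment estimates

**Lemma S1.** Let $P,Q\in\mathcal P_B$. The constants below depend only on $B,D,\tau$.

(a) $d_{\rm mom}(P,Q)\le C\operatorname{Hel}(P,Q)\le C'\mathcal J(P\Vert Q)^{1/2}$.

(b) If $A\ge1$ and $|m_\alpha(P)-m_\alpha(Q)|\le\varepsilon A^{|\alpha|}$ for all $\alpha$, then $\mathcal J(P\Vert Q)\le\varepsilon^2e^{CA^2}$.

(c) If $X_i\sim P$, then $\mathbb E\,\mathcal J(P_n\Vert P)\le C/n$ and $\mathbb E\sup_\alpha|\widehat m_\alpha-m_\alpha(P)|/|\alpha|!\le Cn^{-1/2}$.

*Proof.* (a) We have $\int H_\alpha\,(\phi_\tau*Q)=m_\alpha(Q)$. For $j=|\alpha|\ge1$, Gaussian moment bounds give

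$$
\|H_\alpha\|_{L^2(\phi_\tau*Q)}\le(C\sqrt j)^j.\tag{S12}
$$

Cauchy–Schwarz yields $|m_\alpha(P)-m_\alpha(Q)|\le2(C\sqrt j)^j\operatorname{Hel}(P,Q)$. This proves the first inequality.

By Chen, Chewi and Niles-Weed (2021), $\phi_\tau*Q$ satisfies a logarithmic Sobolev inequality whose constant depends only on $B$ and $\tau$. Hence

$$
\operatorname{Hel}^2(P,Q)\le\operatorname{KL}(\phi_\tau*P\,\Vert\,\phi_\tau*Q)\le C\mathcal J(P\Vert Q).
$$

(b) Put $K_y(x)=\exp\{(y\cdot x-\|x\|^2/2)/\tau\}$. Then

$$
y+\tau s_Q(y)=\frac{\int xK_y\,dQ}{\int K_y\,dQ}.
$$

The ratio has norm at most $B$, and its denominator is at least $e^{-C(1+\|y\|)}$. Expand $K_y$ as a power series in $x$. Replacing $Q$ by $P$ changes the numerator and the denominator by at most $\varepsilon e^{C(A\|y\|+A^2)}$. So $\|s_P(y)-s_Q(y)\|$ satisfies a bound of the same form. Squaring and integrating against $\phi_\tau*P$ proves (b).

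(c) Apply (b) with $A=2\max(B,1)$ and

$$
\varepsilon^2=\sum_\alpha A^{-2|\alpha|}|m_\alpha(P_n)-m_\alpha(P)|^2.
$$

This quantity has mean at most $C/n$. For the second claim, bound the supremum by the sum over $\alpha$ and use (S12). ∎

### A.5 Lower bounds

For an integer $k\ge1$, let $h^{k,t}$ be the map obtained by adding $t\cos(ku_1)$ to the first coordinate of $h$. Note that $\|h^{k,t}-h\|_\rho=|t|e^{\rho k}$.

**Lemma S2 (Ripples).** Let $h\in\mathcal H$ be an embedding.

(a) If $|t|\le e^{-\rho k}$, then $\mathcal J(P_h\Vert P_{h^{k,t}})\le C_he^{-4\rho k}$.

(b) If $k\ge k_h$ and $|t|,|t'|\le1/k$, then

$$
\int\operatorname{dist}(x,\mathcal M_{h^{k,t'}})^2\,dP_{h^{k,t}}\ge c_h^2(t-t')^2.
$$

In particular, the corresponding $W_2$ and Hausdorff distances are at least $c_h|t-t'|$.

*Proof.* (a) Expand $(h^{k,t})^\alpha$ in powers of $t$. For the linear term, use $|\int F\cos(ku_1)\,d\lambda|\le e^{-\rho k}\|F\|_\rho$. For the terms of order $j\ge2$, use $|t|^j\le e^{-2\rho k}$. The moments then differ by at most $e^{-2\rho k}(1+\|h\|_\rho)^{|\alpha|}$. Apply Lemma S1(b).

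(b) At a maximizer of $h_1$, the map $(h_2,\dots,h_D)$ has injective differential. It is therefore bi-Lipschitz on a ball $O'$ about that point. Let $O$ be the concentric ball of half the radius. For $u\in O$ and any $u'$, put $\ell=\|h^{k,t}(u)-h^{k,t'}(u')\|$.

If $u'\in O'$, then $\|u-u'\|\le C\ell$, and so

$$
|t-t'|\,|\cos(ku_1)|\le\ell+(\operatorname{Lip}(h)+1)\|u-u'\|\le C\ell.
$$

If $u'\notin O'$, then $\ell\ge c-2/k\ge|t-t'|$ for large $k$. The claim follows because $\int_O\cos^2(ku_1)\,d\lambda\to\lambda(O)/2$. ∎

**Proof of Theorem 1(c).** Take $g_k=h^{k,t}$ with $t=\min(1,B-\|h\|_\rho)\,e^{-\rho k}$. Apply Lemma S2 with $t'=0$ and $\varepsilon_k=C_h^{1/2}e^{-2\rho k}$. ∎

**Proof of Theorem 2(c).** Put $k=\lceil(\log n+\log\log n)/(4\rho)\rceil$. Then $ne^{-4\rho k}\to0$ and $e^{-\rho k}=n^{-1/4+o(1)}$.

Fix an integer $J$ and draw $h^{(1)}\sim\Pi$. Obtain $h^{(2)},\dots,h^{(J)}$ by independently resampling the coefficient of $\cos(ku_1)$ in the first coordinate. Each $h^{(j)}$ has law $\Pi$, and

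$$
h^{(j)}=(h^{(1)})^{k,t_j},\qquad t_j=\delta(1+k)^{-\beta}e^{-\rho k}(z_j-z_1),
$$

where the $z_j$ are independent standard normal variables.

The constants in Lemma S2 for $h^{(1)}$ are almost surely positive and finite, and their law does not depend on $n$. Hence, with probability tending to one, the $J$ targets are pairwise more than $2n^{-\theta}$ apart in either loss. By Lemmas S1(a) and S2(a),

$$
\operatorname{TV}(\mathbb P_{h^{(1)}},\mathbb P_{h^{(j)}})\le\sqrt n\,\operatorname{Hel}(P_{h^{(1)}},P_{h^{(j)}})\to0\quad\text{in probability}.
$$

When the targets are separated, the $J$ success events are disjoint. The expected sum of their probabilities is therefore at most $1+o(1)$. Each summand has the expectation appearing in the theorem, so that expectation has upper limit at most $1/J$. Let $J\to\infty$. ∎

**Proof of Proposition 2.** Choose $0<r<\rho/2$ with $3r/(2\rho)<\theta$, and put $\zeta=ir\iota_1$.

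We first show that real trigonometric polynomials of arbitrarily small $C^1(\mathbb T^d)$ norm realize every value of $(f(\zeta),\nabla f(\zeta))\in\mathbb C^{1+d}$. Suppose not. By convexity, some nonzero functional $\operatorname{Re}\{c_0f(\zeta)+c\cdot\nabla f(\zeta)\}$ is then bounded in the $C^1$ norm. Its complexification at $e^{ik\cdot u}$ equals

$$
\tfrac12\big\{(c_0+ic\cdot k)e^{-rk_1}+(\bar c_0+i\bar c\cdot k)e^{rk_1}\big\},
$$

and this must be $O(1+|k|)$. Let $k_1\to-\infty$ with the other entries fixed and arbitrary. This forces $c_0=0$ and $c=0$, a contradiction.

The torus embeds in $\mathbb R^{d+1}$, and embeddings are open in $C^1$. So there is a trigonometric polynomial embedding into $\mathbb R^D$ whose value at $\zeta$ is real and lies outside its image. Since $D\le2d$, we may also take the rows of its complex Jacobian at $\zeta$ to be distinct members of $\{\iota_a,i\iota_a\}$. Its imaginary part is then a submersion at $\zeta$.

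By the implicit function theorem, every nearby $h\in\mathcal H$ is an embedding with a point $\zeta'$ such that

$$
\|\operatorname{Im}\zeta'\|_\infty\le2r,\qquad x=h(\zeta')\in\mathbb R^D\setminus\mathcal M_h.
$$

Put $\nu_N(u)=\operatorname{Re}\sum_{|k|\le N}e^{ik\cdot(\zeta'-u)}$ and $a=e^{-3rN}$. Then $\int\nu_N\,d\lambda=1$, and $a|\nu_N|\le1$ for large $N$. Hence

$$
Q_N=h_\#\{(1-a\nu_N)\lambda\}+a\delta_x
$$

is a probability law different from $P_h$. Since $\int h^\alpha\nu_N\,d\lambda=\operatorname{Re}(S_Nh^\alpha)(\zeta')$,

$$
|m_\alpha(Q_N)-m_\alpha(P_h)|\le a\,e^{-(\rho-2r)N}\|h\|_\rho^{|\alpha|}\le e^{-\rho N}\|h\|_\rho^{|\alpha|}.
$$

Lemma S1(b) gives $\mathcal J(P_h\Vert Q_N)\le Ce^{-2\rho N}$. By the choice of $r$, we have $a\ge\mathcal J(P_h\Vert Q_N)^\theta$ for large $N$. ∎

**Proof of Proposition 3.** Embeddings are open in $\mathcal H$, and they are dense by Proposition 1. Truncation shows that trigonometric polynomial embeddings are dense. Fix one such map $h$, with frequencies $|l|\le K$.

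Suppose two laws in $\mathcal P_B$ share all moments of order below $k/K$. Apply Lemma S1(b) with $A=\sqrt k$ and $\varepsilon=2(B/\sqrt k)^{k/K}$. For large $k$, their Fisher discrepancy satisfies

$$
\mathcal J\le k^{-k/(2K)}.\tag{S13}
$$

In both parts, take $t=c_0e^{-\rho k}$ with a small fixed $c_0>0$.

(a) Let $g(u)=h(u+t\sin(ku_1)\iota_1)$. Then $\|g\|_\rho\le e^{Kc_0}\|h\|_\rho\le B$. For $0<|l|<k$, the function $e^{il\cdot u}e^{il_1t\sin(ku_1)}$ has mean zero. So (S13) applies to $P_h$ and $P_g$.

The function $\cos(ku_1)\circ h^{-1}$ is $Ck$-Lipschitz on $\mathcal M_h$. Its means under the two laws differ by $kt/2+O(k^2t^2)$. Hence $W_2(P_h,P_g)\ge ce^{-\rho k}$. This eventually exceeds every fixed positive power of the bound (S13).

(b) Choose $h$ in the given open set and compare $h^{k,t}$ with $h^{k,-t}$. Opposite ripples are also the device of Genovese et al. (2012, Theorem 8). Both maps lie in the open set when $c_0$ is small.

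Their moments differ only through odd powers of $\cos(ku_1)$, whose frequencies are odd multiples of $k$. Thus (S13) applies. Take $k=\lceil4K\log n/\log\log n\rceil$. By Lemma S1(a), the total variation between the two sample laws tends to zero. By Lemma S2(b), the targets are separated by at least $ce^{-\rho k}\ge n^{-C/\log\log n}$. Le Cam's two-point bound completes the proof. ∎
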